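# Efficient Fourier Estimation of the Central Subspace Under Weak Normality When p = o(n)

Claude

*Autonomous unpublished manuscript*

Zhu and Zeng (2006) proved that a Fourier candidate matrix for the central subspace is asymptotically normal when the predictors are standard normal and their number $p$ is fixed. We construct a Fourier estimator that is exhaustive, asymptotically normal, and efficient whenever $p=o(n)$. We assume that the irrelevant part of the predictor is independent normal noise, that the relevant part has four moments, and that the joint law of the relevant part and the response does not change with $n$. This law, the structural dimension, and the mean and covariance of the predictors are unknown, and no smoothness is required. The limiting weighted squared-angle risk cannot be improved even if all of them are known. If this risk is nonzero, then $p=o(n)$ is necessary for uniform consistency. The estimator uses an exhaustive search. A polynomial-time version has the same guarantees when $p^{\max(1,k^*/2)}=o(n)$ and $2k^*$ moments exist, where $k^*$ is the generative leap exponent.

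KEY WORDS: Adaptive estimation; Candidate matrix; Central subspace; Diverging dimension; Fourier transform; Information bound.

## 1. INTRODUCTION

Let $X\in\mathbb R^p$ be a vector of predictors and $Y\in\mathbb R^m$ a response. The *central subspace* $\mathcal S_{Y|X}$ is the smallest subspace $\mathcal S$ for which $Y$ is independent of $X$ given the projection $P_{\mathcal S}X$ (Cook 1998). Its dimension $q$ is the *structural dimension*. For standard normal $X$, Zhu and Zeng (2006) found a matrix $M_{\rm FCN}$ with column space $\mathcal S_{Y|X}$. Their Theorem 1 gives a linear expansion and a normal limit for its sample version at fixed $p$. It leaves open how fast $p$ may grow and how small the limiting variance can be made.

Subsequent work has treated these questions mostly separately. At fixed $p$ and under smoothness conditions, Xia (2007) and Zeng and Zhu (2010) allowed general predictor densities, and Ma and Zhu (2013) attained the semiparametric information bound. The closest efficiency result is that of Xu, Jia, Chen, and Chen (2026), who refine the Fourier estimator under normal design. They assume one index, a bounded six-times differentiable link, and independent Gaussian-mixture errors. Their normal limit for contrasts requires, among other conditions, that the number of fitted predictors be $O(n^a)$ with $a<1/2$.

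In higher dimensions, Lin, Zhao, and Liu (2018) showed that $p=o(n)$ is the consistency threshold for sliced inverse regression, which need not be exhaustive. Bellec (2022) obtained normal approximations for convex M-estimators of a single index with $p$ proportional to $n$. Damian, Lee, and Bruna (2025), extending Damian, Pillaud-Vivien, Lee, and Bruna (2024), recovered the whole subspace in polynomial time from order $p^{\max(1,k^*/2)}$ standard normal observations. Here $k^*$ is their generative leap exponent. Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric designs. These recovery results assume isotropic predictors and give error rates rather than efficient limit laws.

This article obtains exhaustiveness, asymptotic normality, and efficiency together, throughout the range $p=o(n)$. We use the following form of the *weak normality condition* of Zhu and Zeng (2006).

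**Condition W.** The dimensions $q\ge1$ and $m$ and the law of $(U,Y)\in\mathbb R^q\times\mathbb R^m$ are fixed, with $EU=0$, $\operatorname{cov}(U)=I_q$, and $E\|U\|^4<\infty$. For each $n$ there are a dimension $p>q$, a vector $\mu$, and a nonsingular $p\times p$ matrix $(B,\tilde B)$ such that
$$
B^\top(X-\mu)=U,\qquad Z:=\tilde B^\top(X-\mu)\sim N(0,I_{p-q}),\qquad Z\perp\!\!\!\perp(U,Y),
$$
and the columns of $B$ span $\mathcal S_{Y|X}$.

Every regression with nonsingular normal predictors and $q\geq 1$ has this structure. The condition also allows nonnormal $U$, and it places no restriction on the eigenvalues of $\Sigma=\operatorname{cov}(X)$. We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, with unobserved coordinates $(u_i,z_i)$. Applying the arctangent to each coordinate of $Y$ loses no information, so we take $Y$ to be bounded.

Section 2 identifies the optimal influence function. Section 3 constructs the estimator and states the main theorem. Section 4 gives the matching lower bound, and Section 5 a polynomial-time implementation. Sections 6 and 7 contain examples and conclusions, and all proofs are in the Appendix.

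We write $\mathcal S(M)$ for the column space of $M$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathcal W_p(\nu,\Sigma)$ for the Wishart law. Constants $C$ may depend on the law of $(U,Y)$, but not on $n$ or $p$. Throughout,
$$
\eta=p/n,\qquad \tau=1+\big\lceil\sqrt{\log(n/p)}\,\big\rceil .
$$
Thus $\tau\to\infty$ and $\tau^a\eta^b\to0$ for all $a,b>0$ when $p=o(n)$.

## 2. CENTRAL SUBSPACE

The matrix $M_{\rm FCN}$ integrates, with a positive weight, the outer products of the real and imaginary parts of
$$
\phi(\omega,t)=E\big[(X-\imath\omega)\exp\{\imath\omega^\top X+\imath t^\top Y\}\big]. \tag{1}
$$
Let $\phi_0(w,t)$, $w\in\mathbb R^q$, be the same function for $(U,Y)$.

**Proposition 1.** Under Condition W, the real and imaginary parts of the values of $\phi_0$ span $\mathbb R^q$. If $\mu=0$ and $\Sigma=I_p$, then those of $\phi$ span $\mathcal S_{Y|X}$, and $\mathcal S(M_{\rm FCN})=\mathcal S_{Y|X}$.

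So the inclusion in Proposition 9 of Zhu and Zeng (2006) is an equality. Vectors of type (1), without a response, also underlie non-Gaussian component analysis (Blanchard et al. 2006).

We next seek the best mixture of frequencies. Let $\mathcal H$ be the real reproducing kernel Hilbert space of the kernel $\exp\{-\|u-u'\|^2/2-\|y-y'\|^2/2\}$. Its elements are mixtures of the exponentials in $\phi_0$. Define
$$
\Gamma g=E[Ug(U,Y)-\nabla_u g(U,Y)],\qquad 
\mathcal A=\{g\in\mathcal H^q:\ \Gamma g^\top=I_q\},
$$
where $\Gamma g^\top$ has columns $\Gamma g_1,\dots,\Gamma g_q$. Let $\xi$ be the element of smallest norm in the closure of $\mathcal A$ in $L^2(U,Y)$, and put
$$
V=E[\xi(U,Y)\xi(U,Y)^\top].
$$

**Proposition 2.** Under Condition W, $\Gamma$ maps $\mathcal H$ onto $\mathbb R^q$, so $\xi$ is well defined. Moreover:

1. $E\xi=0$ and $E[\xi U^\top]=0$. For every bounded smooth $g$ with bounded gradient,
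$$
E[\xi g]=V\,\Gamma g. \tag{2}
$$
2. Suppose that $(U,Y)$ has a density $f$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure. If $f$ is weakly differentiable in $u$ and $\ell=u+\nabla_u\log f$ is square integrable, then $\xi=\mathcal I^{-1}\ell$ and $V=\mathcal I^{-1}$, where $\mathcal I=E[\ell\ell^\top]$.

For normal $U$, $\ell$ is the gradient of the conditional log density of $Y$, and $Z\ell^\top$ is the efficient score of Ma and Zhu (2013). Our definition of $V$ follows the variational view of Fisher information in Huber (1964). It needs no density, and $V$ may be singular.

## 3. ESTIMATION OF THE CANDIDATE MATRIX

### 3.1 Standardization

Ordinary standardization makes the observations dependent. We remove the relevant dependence by putting back a simulated sample mean and covariance. Randomized rotations serve a related purpose in the reductions of Brennan and Bresler (2019).

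Let $\bar x$ and $\hat\Sigma$ be the sample mean and covariance, with divisor $n$. Independently draw $S_0\sim\mathcal W_p(n-1,I_p)$, a uniformly distributed orthogonal matrix $O$, and $\gamma\sim N(0,I_p)$. Set
$$
A=(n\hat\Sigma)^{-1/2}S_0^{1/2}O,\qquad x_i^*=A^\top(x_i-\bar x)+n^{-1/2}\gamma. \tag{3}
$$
We compare these data with the *working model*
$$
x_i^*=B_*(Ru_i+b)+\tilde B_*z_i^*. \tag{4}
$$
In the working model, $(B_*,\tilde B_*)$ is a nonrandom orthogonal matrix, and $R$ and $b$ are nonrandom with $\|R-I_q\|+\|b\|\le\eta^{1/4}$. The $z_i^*$ are independent standard normal vectors, independent of all $(u_j,y_j)$.

**Proposition 3.** Assume Condition W and $p=o(n)$. Outside an event of vanishing probability, the data (3) can be represented as (4) with random $B_*,\tilde B_*,R,b$. Let $\mathcal E_n$ be events determined by these quantities and the $(u_i,y_i,z_i^*)$. If $P(\mathcal E_n)\to0$ along every sequence of working models, then $P(\mathcal E_n)\to0$ for the actual data.

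### 3.2 Pilot Subspace and Dimensionality

Divide the $(x_i^*,y_i)$ into three folds whose sizes differ by at most 1. Let $\hat\phi$ be the empirical version of (1) on half of the first fold. For a subspace $E\subseteq\mathbb R^p$, take a cubic lattice in $E\times\mathbb R^m$ with spacing $1/(\tau\sqrt{\dim E+m})$. Let $\mathcal G(E)$ be the set of its points of norm at most $\tau$.

Start with $L_0=\{0\}$. In round $d=0,1,\dots$, consider the real and imaginary parts of $\hat\phi(\omega,t)$ for $(\omega,t)\in\mathcal G(\mathbb R^p)$, and select the vector farthest from $L_d$. If its distance is below $1/\tau$, or if $d=\tau$, return $L=L_d$. Otherwise adjoin it to $L_d$ to obtain $L_{d+1}$.

**Proposition 4.** In the working model, under Condition W and with $p=o(n)$, the following holds with probability tending to 1. The dimension of $L$ is $q$, and $L$ has an orthonormal basis $\hat B$ with $\|\hat B-B_*\|\le C\eta^{1/5}$.

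### 3.3 The Estimator

The complete procedure is as follows.

1. Standardize the data by (3).
2. From the first fold, compute $L$ and any orthonormal basis $\hat B$ of $L$. Put $\hat q=\dim L$ and $\hat u_i=\hat B^\top x_i^*$.
3. With averages over the second fold, let $\hat\xi\in\mathcal H^{\hat q}$ minimize
$$
\operatorname{ave}\|g(\hat u_i,y_i)\|^2+\tau^{-1}\|g\|_{\mathcal H}^2
$$
subject to $\operatorname{ave}\{\hat u_ig(\hat u_i,y_i)^\top-\nabla_u g(\hat u_i,y_i)^\top\}=I_{\hat q}$.
4. With an average over the third fold, compute
$$
\hat G=\operatorname{ave}\{x_i^*\hat\xi(\hat u_i,y_i)^\top-\hat B\,\nabla_u\hat\xi(\hat u_i,y_i)^\top\}.
$$
5. Repeat steps 2–4 for the other two cyclic orders of the folds. Let $\hat M$ be the average of the three matrices $\hat G\hat G^\top$. Return $\hat{\mathcal S}$, the image under $A$ of the span of the leading $\hat q$ eigenvectors of $\hat M$, with $\hat q$ taken from the first run.

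If a step is undefined, return $\{0\}$. Step 3 is a penalized score estimate in the spirit of Cox (1985). It plays the role of the optimal weights of Cook and Ni (2005) and Fan and Zhong (2018). The use of folds follows Bickel (1982) and Schick (1986).

**Theorem 1.** Assume Condition W and $p=o(n)$. With probability tending to 1, $\hat q=q$ and $\hat{\mathcal S}=\mathcal S(B+\tilde B\hat\Delta)$ for a unique $(p-q)\times q$ matrix $\hat\Delta$. This matrix satisfies
$$
\hat\Delta=\frac1n\sum_{i=1}^n z_i\,\xi(u_i,y_i)^\top+\mathcal R_n,\qquad \|\mathcal R_n\|=o_P\big(\sqrt{p/n}\big). \tag{5}
$$
For every nonrandom sequence of unit vectors $a\in\mathbb R^{p-q}$,
$$
\mathcal R_n^\top a=o_P(n^{-1/2})\qquad\text{and}\qquad \sqrt n\,\hat\Delta^\top a\xrightarrow{d}N(0,V). \tag{6}
$$
These statements hold uniformly in $\mu$, $B$, and $\tilde B$.

At fixed $p$, (5) gives $\sqrt n\operatorname{vec}(\hat\Delta)\xrightarrow{d}N(0,V\otimes I_{p-q})$. Two features let $p$ grow beyond $\sqrt n$. In the working model, the conditional mean of $\hat G$ has its columns exactly in the central subspace, whatever the pilot error. In addition, the remainder has a rotation-invariant law, so it cannot concentrate in a prescribed direction. El Karoui et al. (2013) used this symmetry in linear regression.

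Theorem 1 yields confidence regions for coefficients. Suppose that $\mathcal S_{Y|X}$ has a basis $\beta=(I_q,\beta_2^\top)^\top$, and let $\hat\beta$ be the basis of $\hat{\mathcal S}$ of the same form. From the first run of steps 2–4, let $\hat V$ be the second-fold average of $\hat\xi\hat\xi^\top$, and put $\hat N=\hat B^\top A^{-1}\hat\beta$.

**Corollary 1.** Under the conditions of Theorem 1, suppose that $V$ is nonsingular and that $\|\beta\|$, $\|\Sigma\|_{\rm op}$, and $\|\Sigma^{-1}\|_{\rm op}$ are bounded. For nonrandom unit vectors $a$, put $\hat c=(-a^\top\hat\beta_2,a^\top)^\top$. Then
$$
\sqrt n\,\big\{(\hat c^\top\hat\Sigma^{-1}\hat c)\,\hat N^\top\hat V\hat N\big\}^{-1/2}(\hat\beta_2-\beta_2)^\top a\xrightarrow{d}N(0,I_q).
$$

## 4. OPTIMALITY

Fix a positive definite $q\times q$ matrix $W$, and put $v=\operatorname{tr}(WV)$. For a $q$-dimensional subspace $\mathcal S'$, let $H$ be the upper left $q\times q$ block of the orthogonal projection onto $(B,\tilde B)^{-1}\mathcal S'$. Define the loss
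$$
\mathcal L(\mathcal S')=\frac n{p-q}\operatorname{tr}\{W(I_q-H)\},
$$
with $\mathcal L=\infty$ for subspaces of other dimensions. For $W=I_q$, the trace is the sum of the squared sines of the principal angles between $\mathcal S'$ and $\mathcal S_{Y|X}$, in the inner product given by $\Sigma$.

In the *oracle problem*, the statistician knows $q$, the law of $(U,Y)$, and that $\mu=0$ and $\Sigma=I_p$. The matrix $(B,\tilde B)$ is drawn uniformly from the orthogonal group. A lower bound for this problem is also a minimax lower bound under Condition W.

**Theorem 2.** Assume Condition W.

1. If $p=o(n)$, then $\limsup_n E\min\{\mathcal L(\hat{\mathcal S}),M\}\le v$ for every $M$. If also $p\to\infty$, then $\mathcal L(\hat{\mathcal S})\to v$ in probability.
2. If $p=o(n)$, then every estimator $\mathcal S'$ in the oracle problem satisfies
$$
\lim_{M\to\infty}\liminf_n E\min\{\mathcal L(\mathcal S'),M\}\ge v.
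$$
If also $p\to\infty$, then $P\{\mathcal L(\mathcal S')\le v-\epsilon\}\to0$ for every $\epsilon>0$.
3. If $V\ne0$ and $p/n\not\to0$, then no estimator is consistent in the oracle problem.

The lower bound needs no regularity of the link. Its proof adapts the integration by parts behind the van Trees inequality (Gill and Levit 1995) to the orthogonal group, with (2) in place of a likelihood.

## 5. IMPLEMENTATION

Step 3 is a finite-dimensional quadratic problem, because its solution lies in the span of the kernel and its first derivatives at the data. The only expensive operation is the search over $\mathcal G(\mathbb R^p)$. We replace it with a search over a few low-dimensional subspaces. To find them, we use tensor unfolding (Montanari and Richard 2014) and Hermite moments conditional on the directions already found (Damian et al. 2025).

Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$. Let $H_k(x)$ be the symmetric tensor with $\langle H_k(x),e^{\otimes k}\rangle=\mathrm{He}_k(e^\top x)$ for unit vectors $e$. For a subspace $F\subsetneq\mathbb R^q$, let $k(F)$ be the least $k\ge1$ such that
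$$
E[\mathrm{He}_k(e^\top U)\mid P_FU,Y]
$$
exists and is not almost surely zero for some unit vector $e\perp F$. Put $k^*=\sup_F k(F)$. For normal $U$, this number is finite and equals the generative leap exponent (see the Appendix).

Give round $d$ its own subsample of size $n_d$, a fraction $2^{-d-1}$ of the unused half of the first fold. Consider every $k$ with $p^k\le n^2$, every $(\theta,t)\in\mathcal G(L_d)$, and both $T=\cos(\theta^\top x^*+t^\top y)$ and $T=\sin(\theta^\top x^*+t^\top y)$. For each choice, set $E_0=\mathbb R^p$ and repeat the following for $j=1,2,\dots$ while $\dim E_{j-1}>\tau$.

1. Average $TH_k(x^*)$ over each of two new blocks of $\lfloor n_d/(4j^2)\rfloor$ observations.
2. Restrict both averages to $E_{j-1}$ in every index. Unfold them into matrices $\hat\Lambda_1,\hat\Lambda_2$ whose rows correspond to the first index.
3. Let $E_j$ be spanned by the leading $\lceil(\dim E_{j-1})/2\rceil$ left singular vectors of $\hat\Lambda_1\hat\Lambda_2^\top$.

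All choices share the same blocks. Call the final subspace $E$, and take $E=\{0\}$ if a block is empty. In round $d$, replace $\mathcal G(\mathbb R^p)$ by the union of the resulting grids $\mathcal G(L_d+E)$.

**Theorem 3.** Assume Condition W, $k^*<\infty$, $E\|U\|^{2k^*}<\infty$, and $p^{\max(1,k^*/2)}=o(n)$. Then Theorem 1, Corollary 1, and part 1 of Theorem 2 hold for the modified estimator. It does not use the value of $k^*$, and it requires a number of arithmetic operations, normal draws, and spectral decompositions that is polynomial in $n$.

For normal predictors, the low-degree lower bound of Damian et al. (2025) is evidence that polynomial-time methods cannot in general improve the exponent $k^*/2$.

## 6. EXAMPLES

In these examples $U$ and $\varepsilon$ are independent and standard normal.

**Example 1.** Let $Y=g(U)+\sigma\varepsilon$, where $\sigma>0$, $g$ is continuously differentiable, and $E[\nabla g\nabla g^\top]$ is finite and nonsingular. Then $V=\sigma^2(E[\nabla g\nabla g^\top])^{-1}$. This covers Example 1 of Zhu and Zeng (2006).

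**Example 2.** Their heteroscedastic example is $Y=2U_1+8U_2\varepsilon$. Applying (2) to functions supported away from $u_2=0$ gives $\xi=V\ell$, with $\ell=(\varepsilon/4,\ \varepsilon^2-1)^\top/U_2$. No nonzero linear combination of these two coordinates is square integrable. Hence $V=0$, and $\|\hat\Delta\|=o_P(\sqrt{p/n})$.

**Example 3.** Let $Y$ be binary with success probability $\pi=\{1+\exp(-U_1U_2U_3)\}^{-1}$. By sign symmetry, the first two moments of $U$ given $Y$ are constant, so methods based on them find nothing. Here $k^*=3$ and $V=I_3/E[\pi(1-\pi)U_1^2U_2^2]$. The bound is attained when $p=o(n)$, and in polynomial time when $p=o(n^{2/3})$.

## 7. CONCLUSION

Under Condition W and $p=o(n)$, there is no first-order cost to being ignorant of the link, the structural dimension, or the predictor covariance. The results are asymptotic for a fixed law of $(U,Y)$. The estimator is randomized, and its tuning was chosen for the proofs rather than for finite samples. We have not treated growing $q$, nonnormal irrelevant predictors, or the central mean subspace.

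## APPENDIX: PROOFS

We use Stein's identity $E[Zg(Z)]=E[\nabla g(Z)]$. We also use the fact that all singular values of an $n\times p$ standard normal matrix, $p\le n$, are $\sqrt n+O_P(\sqrt p)$ (Davidson and Szarek 2001).

### Proof of Proposition 1

For a unit vector $e\in\mathbb R^q$ and $w\perp e$, put
$$
\Phi(s)=\exp(s^2/2)\,E\exp\{\imath(w+se)^\top U+\imath t^\top Y\}.
$$
Then
$$
\Phi'(s)=\imath\exp(s^2/2)\,e^\top\phi_0(w+se,t). \tag{A.1}
$$
If $e^\top\phi_0\equiv0$, every such $\Phi$ is constant. The characteristic function then factorizes, so $e^\top U$ is independent of $(P_{e^\perp}U,Y)$. It follows that $Y$ is independent of $X$ given $P_{e^\perp}U$, contradicting $\dim\mathcal S_{Y|X}=q$.

In the standardized case, $(B,\tilde B)$ is orthogonal. Stein's identity gives $\tilde B^\top\phi=0$, and $\phi(Bw,t)=B\phi_0(w,t)$. Since $\phi$ is continuous and the weight in $M_{\rm FCN}$ is positive, the remaining assertions follow. ∎

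### Proof of Proposition 2

For smooth, compactly supported $\rho$, the real and imaginary parts of
$$
g_\rho(u,y)=\int \exp\{\imath w^\top u+\imath t^\top y\}\rho(w,t)\,dw\,dt
$$
belong to $\mathcal H$, and $\Gamma g_\rho=\int\phi_0\rho$. Proposition 1 therefore shows that $\Gamma$ is onto.

By minimality, $E[\xi g_0]=0$ whenever $g_0\in\mathcal H$ and $\Gamma g_0=0$. For $g\in\mathcal H$ and $h\in\mathcal A$, take $g_0=g-h^\top\Gamma g$, and then let $h\to\xi$ in $L^2$. This proves (2) on $\mathcal H$. Letting $\rho$ approach a point mass gives
$$
E[\xi\exp\{\imath w^\top U+\imath t^\top Y\}]=V\phi_0(w,t). \tag{A.2}
$$
At the origin, this identity and its derivative in $w$ give $E\xi=V\,EU=0$ and $E[\xi U^\top]=V(E[UU^\top]-I_q)=0$. Fourier inversion extends (A.2) to smooth, compactly supported $g$. A smooth cutoff then gives (2) as stated.

In part 2, integration by parts gives $\Gamma g=E[\ell g]$. By (A.2) and uniqueness of Fourier transforms, $\xi=V\ell$. The constraint $E[\ell g^\top]=I_q$ passes to the closure of $\mathcal A$, so $\mathcal IV=I_q$. ∎

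### Proof of Proposition 3

Given the data, the law of $A$ is determined by two properties: it is invariant under right rotations, and $AA^\top\sim\mathcal W_p(n-1,(n\hat\Sigma)^{-1})$. Thus an affine change of predictors with matrix $K$ replaces $A$ by $K^{-\top}A$ in law and leaves the $x_i^*$ unchanged. We may therefore assume that $x_i=(u_i^\top,z_i^\top)^\top$.

*Representation.* Let $\mathbf U_c,\mathbf Z_c$ be the centered data matrices. With probability tending to 1, $(\mathbf U_c,\mathbf Z_c)$ has full column rank. Write its QR decomposition as $(Q_1,Q_2)T$. Given all $(u_i,y_i)$, the frame $Q_2$ is uniform in the orthogonal complement of $(\mathbf 1,Q_1)$, which has dimension $n-1-q$.

By the partitioned Wishart decomposition (Muirhead 1982, thm. 3.2.10), $DD^\top\sim\mathcal W_p(n-1,I_p)$ if
$$
D=\begin{pmatrix}D_{11}&D_{12}\\0&D_{22}\end{pmatrix},\qquad D_{11}D_{11}^\top\sim\mathcal W_q(\nu,I_q),\qquad D_{22}^2\sim\mathcal W_{p-q}(n-1,I_{p-q}).
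$$
Here $\nu=n-1-p+q$, $D_{22}$ is symmetric positive definite, and $D_{12}$ is standard normal. The matrices $D_{11}D_{11}^\top$, $D_{12}$, and $D_{22}$ are independent of each other and of the data.

We may thus realize $A$ as $T^{-1}DO$, with a new independent uniform $O$. Choose the square root $D_{11}$ so that $R=T_{11}^{-1}D_{11}$ is symmetric positive definite. Then
$$
AO^\top=\begin{pmatrix}R&A_{12}\\0&A_{22}\end{pmatrix}. \tag{A.3}
$$
Split $O\gamma$ into $\gamma_1\in\mathbb R^q$ and $\gamma_2\in\mathbb R^{p-q}$. Equation (4) holds with $(B_*,\tilde B_*)=O^\top$, with $b=n^{-1/2}\gamma_1-R\bar u$, and with the $z_i^{*\top}$ equal to the rows of
$$
\begin{aligned}
\mathbf Z^*&=n^{-1/2}\mathbf 1\gamma_2^\top+Q_1D_{12}+Q_2D_{22}\\
&=n^{-1/2}\mathbf 1\gamma_2^\top+\mathbf U_cA_{12}+\mathbf Z_cA_{22}.
\end{aligned}\tag{A.4}
$$

*The noise.* Suppose that $D_{22}^2$ had $n-1-q$ degrees of freedom. The first line of (A.4) would then be a standard normal matrix, independent of $O,R,b$ and all $(u_i,y_i)$. By Bartlett's decomposition, this change lowers by $q$ the degrees of freedom of $p-q$ independent chi-squared variables, each with at least $n-p$ degrees of freedom.

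The Hellinger affinity of gamma laws with common scale and shapes $s,s'$ is $\Gamma_0((s+s')/2)/\{\Gamma_0(s)\Gamma_0(s')\}^{1/2}$, where $\Gamma_0$ is the gamma function. Since $(\log\Gamma_0)''(s)=O(1/s)$, each affinity here is $1-O(1/n)$. The change therefore costs $O(\sqrt\eta)$ in total variation, and we make it.

*The parameters $R$ and $b$.* Put $S_U=\mathbf U_c^\top\mathbf U_c/n$. Given all $(u_i,y_i)$, we have $R^2\sim\mathcal W_q(\nu,S_U^{-1}/n)$ and $b\mid R\sim N(-R\bar u,I_q/n)$. Define a reference law $P_0$ by drawing instead $R^2\sim\mathcal W_q(\nu,I_q/n)$ and $b\sim N(0,I_q/n)$, independently of everything else.

Under $P_0$, $\|R-I_q\|+\|b\|=O_P(\eta+n^{-1/2})$. Apart from an event of vanishing probability, $P_0$ is thus a mixture of working models, so $P_0(\mathcal E_n)\to0$. Conditionally on all $(u_i,y_i)$, the Kullback–Leibler divergence of $P$ from $P_0$ is
$$
\kappa_n=\frac\nu2\big\{\operatorname{tr}S_U^{-1}-q+\log\det S_U+\bar u^\top S_U^{-1}\bar u\big\}=O_P(1),
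$$
because $S_U-I_q$ and $\bar u$ are $O_P(n^{-1/2})$. The conditional probabilities satisfy the entropy inequality
$$
P(\mathcal E_n\mid\cdot)\le\frac{\kappa_n+\log2}{\log\{1/P_0(\mathcal E_n\mid\cdot)\}}.
$$
The $(u_i,y_i)$ have the same law under $P$ and $P_0$, so the right side tends to 0 in probability. Hence $P(\mathcal E_n)\to0$. ∎

### Proof of Proposition 4

Here $\phi$ refers to the working model. By Stein's identity, its real and imaginary parts lie in $\mathcal S(B_*)$. Consequently,
$$
\|\phi(\omega_n,t_n)-B_*\phi_0(w,t)\|\to0\quad\text{if}\quad\|\omega_n-B_*w\|+\|t_n-t\|\to0. \tag{A.5}
$$

*Uniform error.* Let $c$ and $\hat c$ be the population and empirical characteristic functions of $(x^*,y)$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand 1991, thm. 4.12) to the 1-Lipschitz functions $\sin$ and $\cos-1$. This gives
$$
E\sup_{\|(\omega,t)\|\le2\tau}|\hat c-c|\le C\tau\{E(\|x^*\|^2+\|y\|^2)/n\}^{1/2}\le C\tau\sqrt\eta.
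$$
The second derivatives of $c$ and $\hat c$ along unit directions in $\omega$ are bounded by the operator norms of the population and sample second-moment matrices of $x^*$. These are $O_P(1)$. Difference quotients with step $\eta^{1/4}$ therefore bound $\|\nabla_\omega(\hat c-c)\|$ by $O_P(\tau\eta^{1/4})$ on the ball of radius $\tau$. Since $\phi=-\imath(\nabla_\omega c+\omega c)$, with probability tending to 1,
$$
\sup_{\|(\omega,t)\|\le\tau}\|\hat\phi-\phi\|\le\tau^2\eta^{1/4}. \tag{A.6}
$$

*No false directions.* Put $\epsilon(L)=\|\tilde B_*^\top P_L\|_{\rm op}$. On (A.6), each selected vector has norm at most $C\tau$ and is within $\tau^2\eta^{1/4}$ of $\mathcal S(B_*)$. If it is accepted, its component orthogonal to $L_d$ has norm at least $1/\tau$. Therefore
$$
\epsilon(L_{d+1})\le C\tau^3\{\epsilon(L_d)+\eta^{1/4}\}.
$$
For large $n$, it follows that $\epsilon(L_d)\le\eta^{1/5}$ for all $d\le q+1$ that are reached. Every subspace of dimension $q+1$ has $\epsilon=1$, so $\dim L\le q$. This argument does not depend on how the frequencies in the ball are chosen.

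*No early stopping.* Consider any nonrandom subspaces $L^{(n)}$ of dimension less than $q$ with $\epsilon(L^{(n)})\le\eta^{1/5}$. Every subsequence has a further subsequence along which $B_*^\top L^{(n)}$ converges to some $F\subsetneq\mathbb R^q$. By Proposition 1, $P_{F^\perp}\phi_0(w,t)\ne0$ for some $(w,t)$. The grid contains points approaching $(B_*w,t)$. By (A.5) and (A.6), one candidate vector then has distance from $L^{(n)}$ bounded away from 0, and hence eventually above $1/\tau$. Thus, for large $n$, the procedure cannot stop below dimension $q$ on (A.6).

Finally, orthonormalizing $P_LB_*$ gives the required $\hat B$. ∎

### Proof of Theorem 1

*Step 1: the estimated score.* Work in the working model and condition on a first fold satisfying Proposition 4. The kernel is rotation invariant, so $\hat G\hat G^\top$ does not depend on the basis of $L$. We use the basis of Proposition 4, for which
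$$
(E\|\hat u_i-u_i\|^4)^{1/4}\le C\eta^{1/5} \tag{A.7}
$$
on the other two folds. Each $g\in\mathcal H$ and its first two derivatives are bounded by $C\|g\|_{\mathcal H}$.

Define the operator $\Omega$ by $\langle g,\Omega h\rangle_{\mathcal H}=E[gh]$. Let $\hat\Omega$ and $\hat\Gamma$ be the second-fold versions of $\Omega$ and $\Gamma$, computed with $\hat u_i$. They average independent Hilbert–Schmidt operators with bounded second moments. Together with (A.7), this gives
$$
\|\hat\Omega-\Omega\|_{\rm op}+\|\hat\Gamma-\Gamma\|_{\rm op}=O_P(\eta^{1/5}).
$$
The minimizer of $E\|g\|^2+\tau^{-1}\|g\|_{\mathcal H}^2$ over $\mathcal A$ is
$$
\xi_\tau^\top=(\Omega+\tau^{-1})^{-1}\Gamma^*\{\Gamma(\Omega+\tau^{-1})^{-1}\Gamma^*\}^{-1},
$$
and $\hat\xi$ is given by the same formula with hats. Since $\|\Omega\|_{\rm op}\le1$, the matrix in braces is at least $\Gamma\Gamma^*/2$, which is positive definite. The resolvent identity now yields
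$$
\|\xi_\tau\|_{\mathcal H}\le C\tau,\qquad\|\hat\xi-\xi_\tau\|_{\mathcal H}=O_P(\tau^3\eta^{1/5}).
$$
Comparison with any fixed element of $\mathcal A$ shows that $\limsup E\|\xi_\tau\|^2\le E\|\xi\|^2$. By Pythagoras' theorem in the closure of $\mathcal A$, $\xi_\tau\to\xi$ in $L^2$. In summary,
$$
\|\hat\xi\|_{\mathcal H}=O_P(\tau),\qquad\|\hat\xi-\xi\|_{L^2(U,Y)}=o_P(1),\qquad\Gamma\hat\xi^\top=I_q+o_P(1). \tag{A.8}
$$

*Step 2: the candidate matrix.* Condition also on the second fold. The mean of $B_*^\top\hat G$ is $\Gamma\hat\xi^\top+O_P(\tau\eta^{1/5})$, and its fluctuation is $O_P(\tau n^{-1/2})$. So $B_*^\top\hat G=I_q+o_P(1)$.

Next, $\tilde B_*^\top\hat G-\operatorname{ave}z_i^*\xi(u_i,y_i)^\top$ is the average of the independent matrices
$$
z_i^*\{\hat\xi(\hat u_i,y_i)-\xi(u_i,y_i)\}^\top-\tilde B_*^\top\hat B\,\nabla_u\hat\xi(\hat u_i,y_i)^\top.
$$
By Stein's identity, each has mean exactly 0. To bound its second moment, add and subtract $\hat\xi(u_i,y_i)$. Then use the independence of $z_i^*$ and $(u_i,y_i)$ for one part, and (A.7) with the Cauchy–Schwarz inequality for the other. The second moment is at most
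$$
Cp\big\{\|\hat\xi-\xi\|_{L^2}^2+\eta^{2/5}\|\hat\xi\|_{\mathcal H}^2\big\}=o_P(p).
$$
The average is therefore $o_P(\sqrt\eta)$.

Let $\Xi$ have rows $\xi(u_i,y_i)^\top$, $i\le n$. Combining the three runs, the blocks of $\hat M$ in the basis $(B_*,\tilde B_*)$ satisfy
$$
M_{11}=I_q+o_P(1),\qquad M_{21}=\mathbf Z^{*\top}\Xi/n+o_P(\sqrt\eta)=O_P(\sqrt\eta),\qquad M_{22}=O_P(\eta).
$$
The leading eigenspace is thus $\mathcal S(B_*+\tilde B_*\Delta^*)$ with $\Delta^*=o_P(1)$. Its invariance under $\hat M$ means that $M_{21}+M_{22}\Delta^*=\Delta^*(M_{11}+M_{12}\Delta^*)$. Hence
$$
\Delta^*=\mathbf Z^{*\top}\Xi/n+o_P(\sqrt\eta). \tag{A.9}
$$
By Proposition 3, (A.9) and $P(\hat q=q)\to1$ also hold for the actual data.

*Step 3: the original coordinates.* The estimator is affine equivariant in law, by the first paragraph of the proof of Proposition 3. So we may take $x_i=(u_i^\top,z_i^\top)^\top$, and uniformity follows. The matrices $\hat\Sigma$ and $S_0/n$ are both $I_p+O_P(\sqrt\eta)$ in operator norm, and hence so is $AA^\top$. By (A.3), in operator norm,
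$$
A_{22}A_{22}^\top=I+O_P(\sqrt\eta),\qquad A_{12}=O_P(\sqrt\eta),\qquad R=I+O_P(\sqrt\eta).
$$
Also $\hat\Delta=A_{22}\Delta^*(R+A_{12}\Delta^*)^{-1}$. Let $\Delta_0$ be the average in (5), and let $\bar\xi$ be the sample mean of the $\xi(u_i,y_i)$. The second line of (A.4) gives
$$
A_{22}\frac{\mathbf Z^{*\top}\Xi}n=A_{22}A_{22}^\top(\Delta_0-\bar z\bar\xi^\top)+A_{22}A_{12}^\top\frac{\mathbf U_c^\top\Xi}n+\frac{A_{22}\gamma_2}{\sqrt n}\bar\xi^\top.
$$
By Proposition 2, $\bar\xi$ and $\mathbf U_c^\top\Xi/n$ are $o_P(1)$. The norms of $\Delta_0$, $\bar z$, and $\gamma_2/\sqrt n$ are $O_P(\sqrt\eta)$. So the right side is $\Delta_0+o_P(\sqrt\eta)$, and (5) follows from (A.9).

*Step 4: contrasts.* Set $\hat\Delta=0$ where it is undefined. Rotating all $z_i$ by one orthogonal matrix preserves the law of the data. By equivariance, it rotates $\hat\Delta$ and $\Delta_0$ together. The law of $\mathcal R_n$ is therefore invariant under left rotations, and
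$$
E\big[\|\mathcal R_n^\top a\|^2\,\big|\,\|\mathcal R_n\|\big]=\frac{\|\mathcal R_n\|^2}{p-q}=o_P(n^{-1}).
$$
The conditional Markov inequality gives the first part of (6). The vectors $(a^\top z_i)\xi(u_i,y_i)$ are independent with mean 0 and covariance $V$, and their common law does not depend on $n$. The central limit theorem gives the second part. ∎

### Proof of Corollary 1

Write $\beta=BN$. Since $N^\top N=\beta^\top\Sigma\beta$, both $N$ and $N^{-1}$ are bounded. Theorem 1 gives $\hat\beta=(B+\tilde B\hat\Delta)\{N+o_P(1)\}$. The vector $c=(-a^\top\beta_2,a^\top)^\top$ satisfies $c^\top B=0$, so
$$
a^\top(\hat\beta_2-\beta_2)=c^\top\hat\beta=c^\top\tilde B\hat\Delta\{N+o_P(1)\}.
$$
Because $\Sigma^{-1}=BB^\top+\tilde B\tilde B^\top$, we have $\|\tilde B^\top c\|^2=c^\top\Sigma^{-1}c$. This quantity is bounded away from 0 and is estimated consistently by $\hat c^\top\hat\Sigma^{-1}\hat c$.

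The matrix $\hat N^\top\hat V\hat N$ does not depend on the basis of $L$. In the basis of Proposition 4, Step 1 and Proposition 3 give $\hat V=V+o_P(1)$, and (A.3) gives $\hat N=N+o_P(1)$. Now apply (6). ∎

### Proof of Theorem 2

*Part 1.* Put $\mathcal L_0=n(p-q)^{-1}\operatorname{tr}(W\Delta_0^\top\Delta_0)$. Given all $(u_i,y_i)$, the rows of $\sqrt n\Delta_0$ are independent $N(0,\Xi^\top\Xi/n)$. Hence $E\mathcal L_0=v$, and $\mathcal L_0\to v$ in probability if $p\to\infty$. For our estimator $H=(I_q+\hat\Delta^\top\hat\Delta)^{-1}$, so (5) gives $\mathcal L(\hat{\mathcal S})=\mathcal L_0+o_P(1)$.

*Part 2.* We may assume that $v>0$ and that $\mathcal S'$ always has dimension $q$. Let $P'$ be its projection matrix, and put $Q=(B,\tilde B)$. For a $(p-q)\times q$ matrix $\delta$, let $D_\delta$ denote differentiation at $s=0$, with the observed data fixed, along the path
$$
Q\exp\left\{s\begin{pmatrix}0&-\delta^\top\\\delta&0\end{pmatrix}\right\}.
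$$
Thus $D_\delta B=\tilde B\delta$ and $D_\delta\tilde B=-B\delta^\top$.

Let $F$ be a bounded smooth function of $Q$ and the data, with bounded gradient. Substitute $x_i=Bu_i+\tilde Bz_i$. The uniform law of $Q$ is invariant along the path, so differentiating $EF$ gives
$$
\begin{aligned}
0&=E[D_\delta F]+\sum_iE[(\delta u_i)^\top\nabla_{z_i}F-z_i^\top\delta\nabla_{u_i}F]\\
&=E[D_\delta F]+\sum_iE[z_i^\top\delta(u_iF-\nabla_{u_i}F)],
\end{aligned}
$$
where the second line uses Stein's identity. Replace $\delta$ by $\delta V$ and apply (2) to each $(u_i,y_i)$. We obtain
$$
nE[\langle\delta,\Delta_0\rangle F]=-E[D_{\delta V}F]. \tag{A.10}
$$

Neither side of (A.10) contains derivatives with respect to the data. It therefore holds for every smooth function $F$ of $(Q,P')$, even if $P'$ is only measurable. Indeed, approximate $P'$ in probability by uniformly bounded, smooth, compactly supported matrix functions of the data, and use dominated convergence. For a randomized estimator, condition first on its random seed.

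Put $J=\tilde B^\top P'B$, and recall that $H=B^\top P'B$. Then
$$
J^\top J=H-H^2\preceq I_q-H,\qquad D_\delta J=\tilde B^\top P'\tilde B\delta-\delta H,\qquad D_\delta\mathcal L=-\frac{2n}{p-q}\langle\delta,JW\rangle.
$$
Let $\psi$ be smooth and compactly supported, with $0\le\psi\le1$. In (A.10), take $F=\psi(\mathcal L)(JW)_{jl}$, let $\delta$ be the $(j,l)$ matrix unit, and sum over $j$ and $l$. The result is
$$
\begin{aligned}
nE[\psi(\mathcal L)\langle JW,\Delta_0\rangle]={}&E\big[\psi(\mathcal L)\{(p-q)\operatorname{tr}(VHW)-v\operatorname{tr}(I_q-H)\}\big]\\
&+\frac{2n}{p-q}E\big[\psi'(\mathcal L)\operatorname{tr}(JWVWJ^\top)\big].
\end{aligned}
$$
Where $\psi(\mathcal L)\ne0$, we have $H=I_q+O(\eta)$. Divide by $p-q$, and use $J^\top J\preceq I_q-H$ and the Cauchy–Schwarz inequality. With $C$ depending only on $V$ and $W$, this gives
$$
vE\psi(\mathcal L)\le E\big[\psi(\mathcal L)\sqrt{\mathcal L\mathcal L_0}\big]+\frac C{p-q}E\big[\mathcal L|\psi'(\mathcal L)|\big]+o(1). \tag{A.11}
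$$

First take $\psi=1$ on $[0,M/2]$ and $\psi=0$ beyond $M$, with $|\psi'|\le4/M$. Put $r=E\min(\mathcal L,M)$. Since $P(\mathcal L>M/2)\le2r/M$, (A.11) gives
$$
v(1-2r/M)\le\sqrt{rv}+Cr/M+o(1).
$$
Letting $n\to\infty$ and then $M\to\infty$ proves the first assertion.

If $p\to\infty$, then $\sqrt{\mathcal L_0}\to\sqrt v$ in $L^1$. For $0<\epsilon<v$, take $\psi=1$ on $[0,v-\epsilon]$ and $\psi=0$ beyond $v-\epsilon/2$. Now (A.11) gives $\{v-\sqrt{v(v-\epsilon/2)}\}E\psi(\mathcal L)\le o(1)$, which proves the second assertion.

*Part 3.* Pass to a subsequence on which $p/n$ is bounded below. A consistent estimator satisfies $P\{\operatorname{tr}(I_q-H)\le\epsilon_n\}\to1$ for some positive $\epsilon_n\to0$. View it as an estimator based on $n'=\lceil p/\sqrt{\epsilon_n}\rceil\ge n$ observations, of which it uses only $n$. Then $p\to\infty$ and $p=o(n')$, but its loss at sample size $n'$ tends to 0 in probability. This contradicts part 2. ∎

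### Proof of Theorem 3

It suffices to reprove Proposition 4, and only the argument against early stopping changes. For $d<q$, the subsample of round $d$ is independent of $L_d$ and has size of order $n$. By conditioning and passing to subsequences, we may assume that $L_d$ is nonrandom, that $\epsilon(L_d)\le\eta^{1/5}$, and that $B_*^\top L_d\to F\subsetneq\mathbb R^q$.

*A useful frequency.* Put $k=k(F)\le k^*$, so that $p^k\le n^2$ eventually. By uniqueness of Fourier transforms, there are $w\in F$ and $t$ with the following property. For $T_0$ equal to either the cosine or the sine of $w^\top U+t^\top Y$, the tensor $\Lambda^0=E[T_0H_k(U)]$ has a nonzero restriction to $F^\perp$.

Let $e$ maximize $|\langle\Lambda^0,e^{\otimes k}\rangle|$ over the unit sphere of $F^\perp$. By the Lagrange condition,
$$
P_{F^\perp}\Lambda^0e^{\otimes(k-1)}=\lambda e,\qquad\lambda\ne0. \tag{A.12}
$$
For the function in (A.1),
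$$
\Phi^{(k)}(0)=\imath^kE[\mathrm{He}_k(e^\top U)\exp\{\imath w^\top U+\imath t^\top Y\}]\ne0.
$$
So $\Phi$ is not constant, and $e^\top\phi_0(w+se,t)\ne0$ for some $s$.

Choose points of $\mathcal G(L_d)$ approaching $(B_*w,t)$. Let $T$ be the corresponding cosine or sine, and let $E$ be the subspace it produces. We will show that the distance from $B_*e$ to $L_d+E$ is $o_P(1)$. Then $\mathcal G(L_d+E)$ contains points approaching $(B_*(w+se),t)$. By (A.5) and (A.6), round $d$ accepts a vector with probability tending to 1.

*The halving steps.* Put $\Lambda=E[TH_k(x^*)]$. The component of $x^*$ orthogonal to $\mathcal S(B_*)+L_d$ is standard normal and independent of $y$ and the remaining component. Thus $\Lambda$ is a symmetric tensor over a space of dimension at most $2q$. Expanding in Hermite polynomials of $z^*$ and using $E\|U\|^{2k}<\infty$, we have
$$
E\langle K,H_k(x^*)\rangle^2\le C\|K\|^2\quad\text{for every tensor }K. \tag{A.13}
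$$
Since $T-T_0\to0$ in $L^2$, $R\to I_q$, and $b\to0$, it follows that $\|\Lambda-B_*^{\otimes k}\Lambda^0\|\to0$.

Let $\Lambda^{(j)}=P_{E_j}^{\otimes k}\Lambda$, and condition on $E_{j-1}$. Write $r=\dim E_{j-1}\le3p2^{-j}$, and let $l\ge n/(Cj^2)$ be the block size. After unfolding, put
$$
M=\Lambda^{(j-1)}\Lambda^{(j-1)\top},\qquad N_a=\hat\Lambda_a-\Lambda^{(j-1)},\quad a=1,2.
$$
Let $\Pi$ project onto $\mathcal S(M)$, which has dimension at most $2q$. By (A.13), $E\|N_aK\|^2\le Cr\|K\|^2/l$ for every fixed matrix $K$. Also $E\|N_a\|^2\le Cr^k/l$ and $E\|\Pi N_a\|^2\le Cr^{k-1}/l$. Since $N_1$ and $N_2$ are independent,
$$
r^{-1}E\|\hat\Lambda_1\hat\Lambda_2^\top\|^2+E\|(\hat\Lambda_1\hat\Lambda_2^\top-M)\Pi\|^2\le C\delta_j^2,\qquad \delta_j^2=\frac1r+\frac rl+\frac{r^k}{l^2}.
$$
Every discarded singular value is at most $\sqrt{2/r}\,\|\hat\Lambda_1\hat\Lambda_2^\top\|$. Because $M=M\Pi$, we get $E\|(I-P_{E_j})M\|_{\rm op}\le C\delta_j$. By symmetry of the tensor,
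$$
\|\Lambda^{(j)}-\Lambda^{(j-1)}\|^2\le k^2\operatorname{tr}\{(I-P_{E_j})M\}\le2qk^2\|(I-P_{E_j})M\|_{\rm op}.
$$
The dimensions $r$ decrease geometrically and exceed $\tau$. Summing over the steps, the expected value of $\|P_E^{\otimes k}\Lambda-\Lambda\|$ is at most
$$
C\sum_j\delta_j^{1/2}\le C\big\{\tau^{-1/4}+\eta^{1/4}+(p^{k/2}/n)^{1/2}\big\}\to0.
$$
Contracting with $(B_*e)^{\otimes(k-1)}$ shows that $B_*\Lambda^0e^{\otimes(k-1)}$ is within $o_P(1)$ of $E$. By (A.12), $B_*e$ is within $o_P(1)$ of $L_d+E$, as required.

*Cost.* There are at most $\tau+1$ rounds, $O(\log n)$ orders, and $O(\log n)$ halving steps. Each grid has $\exp\{O(\tau\log\tau)\}=n^{o(1)}$ points, and each tensor has at most $n^2$ entries. The total cost is polynomial in $n$. ∎

### Proof of the Identification of $k^*$

For normal $U$, Damian et al. (2025) construct a finite chain $\{0\}=F_0\subsetneq\dots\subsetneq F_s=\mathbb R^q$. The space $F_{i+1}$ adds to $F_i$ the span of the order-$k(F_i)$ Hermite moments of $P_{F_i^\perp}U$ given $(P_{F_i}U,Y)$. Their exponent is $\max_{i<s}k(F_i)$, which is at most $k^*$.

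Conversely, given $F\subsetneq\mathbb R^q$, choose $i$ with $F_i\subseteq F$ and $F_{i+1}\not\subseteq F$. In coordinates adapted to $F_i\subseteq F$, one of those nonzero conditional moments has positive degree in $F^\perp$. Its remaining factor is a function of $P_FU$. Conditioning first on $(P_FU,Y)$ shows that $k(F)\le k(F_i)$. ∎
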